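# DEPENDENCE WITHOUT MIXING AND THE DIMENSIONALITY REDUCTION PRINCIPLE: THE THRESHOLD ONE HALF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimensionality reduction principle is known to hold for regression-type functions when the observations are stationary and their ϕ-mixing coefficients are summable. We show that one coefficient smaller than 1/2 is enough, with no stationarity and no convergence of the coefficients to zero. The function is $q$-smooth and follows an additive or multiplicative projection pursuit model of dimension $r$. The conditional densities belong to a known family, and the design densities are bounded above and away from zero. If the squared Hellinger distance in the family is of order $|s-t|^\kappa$, $1\le\kappa\le2$, the minimax $L_1$-risk over all samples of size $n$ with $\phi(k)\le\eta$ is of exact order $(k/n)^{q/(\kappa q+r)}$ when $\eta<1/2$. It stays away from zero when $\eta\ge1/2$. The main tool is a Bernstein-type maximal inequality in which dependence only adds a term of order $(n/k)^\epsilon$ to the entropy, for any $\epsilon>0$.

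*Key words and phrases:* Additive and multiplicative models, dimensionality reduction, Hellinger distance, Kolmogorov's entropy, maximal inequality, minimum distance estimation, non-stationary observations, ϕ-mixing.

## 1. Introduction

A $q$-smooth regression function of $d$ variables can be estimated from $n$ independent observations at the rate $n^{-q/(2q+d)}$, and in general no faster (Stone (1982)). Suppose that the function is built from components of at most $r$ variables. The *dimensionality reduction principle* of Stone (1985) asserts that $r$ then takes the place of $d$.

For independent observations, the principle was established in additive and related models by Stone (1985, 1994) and in projection pursuit by Chen (1991). Baraud and Birgé (2014) treated general composite functions. Nicoleris and Yatracos (1997) proved it for additive and multiplicative *regression-type* functions, where $\theta(x)$ may be any parameter of the conditional law of the response.

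Yatracos (2004) extended the last result to stationary sequences with $\sum_j\phi(j)<\infty$. Similar summability conditions appear in the exponential inequalities of Rio (2000) and Samson (2000), and in density estimation under β-mixing (Viennet (1997)). Deb and Mukherjee (2024) found that the rates of the independent case can survive polynomial, non-summable β-mixing, if the function class is large enough relative to the exponent of decay. Lecestre (2023) obtained Hellinger bounds from spaced subsamples, at a logarithmic cost when dependence decays exponentially. For neural network estimates under exponential β-mixing, see Kohler, Krzyżak and Molinero Römer (2026) and the references there. In these works the optimal rate, or one close to it, is derived from a specified speed of decay.

Here we determine which bounds on a ϕ-mixing coefficient guarantee the principle, and no decay is involved in the answer. The models are those of Yatracos (2004), with a known conditional family and with design densities bounded above and away from zero. The main theorem of that paper (its Proposition 4.2, with the corollaries) is improved as follows.

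1. Stationarity and summability are replaced by $\phi(k)\le\eta<1/2$ for one lag $k$. Under the same $L_1$-condition on the family, the same minimum distance estimate has rate $(k/n)^{q/(2q+r)}$, uniformly over all such sequences (Corollary 4.1).
2. If the squared Hellinger distance in the family is of order $|s-t|^\kappa$, $1\le\kappa\le2$, a second estimate has rate $(k/n)^{q/(\kappa q+r)}$. This is the minimax rate in both $n$ and $k$ (Proposition 4.2). For $\kappa<2$ it is faster than the earlier bound, also under the earlier dependence assumption.
3. The constant $1/2$ is exact: for $\eta\ge1/2$ no estimate is uniformly consistent (Proposition 4.2).
4. The rates are attained without knowing $\eta$, the lag $k\le n^\gamma$, $\gamma<1$, or which member of a countable list of models is correct (Corollary 4.2).

All proofs are in the Appendix.

## 2. Motivation, notation, the models, the main tool

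The error of a minimum distance estimate is governed by the largest of many centered sums. The usual approach bounds every sum by one exponential inequality, and summability keeps the variance in that inequality of order $n$. We do not try to bound all the variances in this way. We show that they are at most of order $n^{1+\epsilon}$, and that they are of order $n$ on the orthogonal complement of a space of functions of dimension $O(n^\epsilon)$. The entropy of a nonparametric model is a positive power of $n$, so this exceptional space costs nothing in the rate.

**DEFINITION 2.1.** For random elements $Z_1,\dots,Z_n$ of Polish spaces,
$$\phi(k)=\sup|P(F\mid E)-P(F)|.$$
The supremum is over all $t$, all $E\in\sigma(Z_1,\dots,Z_t)$ with $P(E)>0$, and all $F\in\sigma(Z_{t+k},\dots,Z_n)$.

Let $\mathcal X=[0,1]^d$, and let $\|\cdot\|_v$ be the $L_v(dx)$-norm on $\mathcal X$. Fix $L>0$, a compact interval $G\subset[-L,L]$ of positive length, and $q=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$. A function on $[-\sqrt d,\sqrt d]^j$ is *$q$-smooth* if its partial derivatives of orders $0,\dots,p$ are bounded by $L$, and those of order $p$ are $\alpha$-Hölder with constant $L$.

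Fix also $1\le r\le d$ and $K\ge1$. A *component* is a $q$-smooth function either of a projection $b^Tx$, with $b$ a unit vector, or of at most $r$ coordinates of $x$.

*The additive super-model.* $\Theta$ consists of all $\theta:\mathcal X\to G$ that are sums of at least one and at most $K$ components.

*The multiplicative super-model.* $\Theta$ is defined in the same way, with products in place of sums.

The directions, the coordinates and the number of components are unknown. The models without interactions correspond to $r=1$.

The next inequality is the main tool. We write $P\psi=\int\psi\,dP$.

**PROPOSITION 2.1.** *Let $Z_1,\dots,Z_n$ satisfy $\phi(k)\le\eta<1/2$ for some $1\le k\le n$, and put $m=n/k$. Suppose that the law of every $Z_i$ is at most $B_0P$, for a probability measure $P$. For each $\epsilon>0$ there are constants $C=C(\epsilon,B_0)$ and $\Lambda=\Lambda(\epsilon,\eta)$ with the following property.*

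*For any class $\Psi$ of at most $N$ measurable functions with $|\psi|\le1$, there is a random variable $\zeta\ge1$ with $Ee^{\zeta/2}\le3$ such that, for all $\psi\in\Psi$,*
$$\Big|\frac1n\sum_{i=1}^n\big(\psi(Z_i)-E\psi(Z_i)\big)\Big|\le C\big(\sqrt{u\,P\psi^2}+u\big),\qquad u=\frac{\log N+\Lambda m^\epsilon\zeta}{m}.\tag{2.1}$$

*Suppose that $Z_1,\dots,Z_n$ end a longer sequence with $\phi(k)\le\eta$, and let $\mathcal A$ be generated by the observations at least $k$ steps before $Z_1$. Then also $E(e^{\zeta/2}\mid\mathcal A)\le3$.*

The condition $\phi(k)<1/2$ is familiar from inequalities that compare higher moments of partial sums with their variances; see Peligrad (1985) and Merlevède, Peligrad and Utev (2019). The additional work here is the control of the variances themselves, in Lemmas A.2–A.4.

## 3. The discretizations, the estimates, the assumptions

By Kolmogorov and Tikhomirov (1959), the $q$-smooth functions of $j$ variables have sup-norm entropy at most $Ca^{-j/q}$ at radius $a\le1$. Replacing $b$ by $b'$ changes a component by at most $C\|b-b'\|^{\min(q,1)}$. Sums and products of at most $K$ bounded components are Lipschitz in the components. Hence, as in Nicoleris and Yatracos (1997), either super-model has a subset $\Theta^a\subset\Theta$ that is $a$-dense in sup-norm, with
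$$\log|\Theta^a|\le Ca^{-r/q},\qquad 0<a\le1.\tag{3.1}$$

The observations are $Z_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$, $i\le n$. Let $f(y\mid x,t)$, $t\in G$, be a jointly measurable family of densities with respect to a σ-finite measure $\mu$. For a measurable $\tau:\mathcal X\to G$, put $f_\tau(x,y)=f(y\mid x,\tau(x))$.

Let $T=\{\tau_1,\dots,\tau_N\}$ be a finite set of such functions, and put $A_{jl}=\{f_{\tau_j}>f_{\tau_l}\}$. Ties in the following definitions are broken by the smallest index.

**DEFINITION 3.1** (Yatracos (1985, 2004))**.** The minimum distance estimate $\hat\theta_T$ minimizes over $\tau\in T$
$$D_n(\tau)=\max_{j<l}\Big|\frac1n\sum_{i=1}^n\Big(I_{A_{jl}}(Z_i)-\int I_{A_{jl}}(X_i,y)f_\tau(X_i,y)\,\mu(dy)\Big)\Big|.$$

**DEFINITION 3.2.** Put $w_{\sigma\tau}=(f_\sigma-f_\tau)/(f_\sigma+f_\tau)$, with $0/0=0$. The estimate $\tilde\theta_T$ minimizes over $\tau\in T$
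$$R_n(\tau)=\max_{\sigma\in T}\frac1n\sum_{i=1}^n w_{\sigma\tau}(Z_i).$$

The second construction is that of the ρ-estimators of Baraud, Birgé and Sart (2017), with the test statistic of Suresh (2020).

The assumptions are listed below. In (A2) and (H), $c_1,c_2$ are positive constants, and the inequalities hold for all $x\in\mathcal X$ and $s,t\in G$.

**(A1)** $\phi(k)\le\eta$ for some $1\le k\le n$. We write $m=n/k$.

**(A2)** $c_1|s-t|\le\int|f(y\mid x,s)-f(y\mid x,t)|\,\mu(dy)\le c_2|s-t|$.

**(A3)** The family $f$ is known. Given $X_i=x$, the response $Y_i$ has density $f(\cdot\mid x,\theta(x))$, for a measurable $\theta:\mathcal X\to G$.

**(A4)** $X_i$ has a density $g_i$ with $0<A\le g_i\le B<\infty$. The $g_i$ are unknown and may vary with $i$.

**(H)** For some $\kappa\in[1,2]$,
$$c_1|s-t|^\kappa\le\int\big(\sqrt{f(y\mid x,s)}-\sqrt{f(y\mid x,t)}\big)^2\mu(dy)\le c_2|s-t|^\kappa.$$

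Conditions (A2) and (H) are used as alternatives. The corollaries in Yatracos (2004) assume (A2) and a quadratic upper bound on the Kullback information, which together imply (H) with $\kappa=2$. The uniform and exponential location families satisfy (A2), and (H) with $\kappa=1$.

Assumption (A3) concerns each pair $(X_i,Y_i)$ separately. The responses need not be conditionally independent given the design.

Every ϕ-mixing sequence satisfies (A1) with $\eta<1/2$ and a fixed $k$, however slowly it mixes. The converse is true for a stationary sequence that is mixing in the ergodic sense (Bradley (1980)), but not in general. For example, start from independent, identically distributed pairs. Independently for each $j\ge1$, replace $Z_{2^{j+1}}$ by $Z_{2^j+1}$ with probability $\eta$. The resulting infinite sequence has $\phi(k)=\eta$ for every $k$.

## 4. Rates of convergence

For measurable $\sigma,\tau:\mathcal X\to G$, put
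$$d_1(\sigma,\tau)=\iint|f_\sigma-f_\tau|\,d\mu\,dx,\qquad h^2(\sigma,\tau)=\iint\big(\sqrt{f_\sigma}-\sqrt{f_\tau}\big)^2d\mu\,dx.$$
The first result does not require $\theta$ to follow a model.

**PROPOSITION 4.1.** *Assume* (A1) *with $\eta<1/2$,* (A3) *and* (A4)*. Let $|T|=N$ and $\epsilon>0$. There are constants $C=C(\epsilon,A,B)$ and $\Lambda=\Lambda(\epsilon,\eta)$ such that*

a) $\displaystyle d_1(\hat\theta_T,\theta)\le C\Big\{\min_{\tau\in T}d_1(\tau,\theta)+\Big(\frac{\log N}{m}\Big)^{1/2}+\Big(\frac{\Lambda\zeta}{m^{1-\epsilon}}\Big)^{1/2}\Big\}$,

b) $\displaystyle h^2(\tilde\theta_T,\theta)\le C\Big\{\min_{\tau\in T}h^2(\tau,\theta)+\frac{\log N}{m}+\frac{\Lambda\zeta}{m^{1-\epsilon}}\Big\}$.

*In each part, $\zeta\ge1$ is a random variable with $Ee^{\zeta/2}\le3$.*

The first two terms have the form they would have for $m$ independent observations. The value of $\eta$ enters only the third term, whose size does not grow with the entropy.

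In the rest of this section, constants may depend on $\Theta,A,B,c_1,c_2,\kappa$. They do not depend on $n$ or $k$, and they depend on $\eta$ only where this is indicated.

**COROLLARY 4.1.** *Assume* (A1) *with $\eta<1/2$,* (A3) *and* (A4)*, and let $\theta$ belong to either super-model $\Theta$. For $m\ge m_0(\eta)$ the following hold.*

a) *Under* (A2)*, with $a=m^{-q/(2q+r)}$ and $T=\Theta^a$,*
$$E\|\hat\theta_T-\theta\|_1\le C\,m^{-q/(2q+r)}.$$

b) *Under* (H)*, with $a=m^{-q/(\kappa q+r)}$ and $T=\Theta^a$,*
$$E\|\tilde\theta_T-\theta\|_\kappa\le C\,m^{-q/(\kappa q+r)}.$$

*The errors themselves obey these bounds outside an event of probability at most $3\exp(-m^c/2)$, for some $c>0$. For an infinite sequence and a fixed $k$, the rates therefore hold almost surely.*

Define the minimax risk
$$\mathcal R_v(n,k,\eta)=\inf_{\theta_n}\sup E\|\theta_n-\theta\|_v.$$
The infimum is over all estimates. The supremum is over all $\theta\in\Theta$ and all joint laws satisfying (A1), (A3) and (A4).

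**PROPOSITION 4.2.** *Let $\Theta$ be either super-model, assume* (H)*, and let $1\le v\le\kappa$. There are constants $c,C>0$, not depending on $\eta$, such that:*

a) *if $0\le\eta<1/2$ and $n/k\ge m_0(\eta)$, then*
$$c\,(k/n)^{q/(\kappa q+r)}\le\mathcal R_v(n,k,\eta)\le C\,(k/n)^{q/(\kappa q+r)};$$

b) *if $\eta\ge1/2$, then $\mathcal R_v(n,k,\eta)\ge c$ for all $1\le k\le n$.*

*Part* b) *also holds, for $v=1$, under* (A2) *in place of* (H)*. It remains true when the supremum is restricted to stationary sequences whose coefficients decrease geometrically, at a speed that may depend on $n$.*

The radius in Corollary 4.1 depends on $q$, $r$ and $k$. This can be avoided by hold-out selection, in the manner of Birgé (2006). Let $\Theta_1,\Theta_2,\dots$ be any list of super-models, with parameters $(q_j,r_j)$. For instance, the list may contain all those with rational $q$ and integer $L$.

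From the first $\lfloor n/3\rfloor$ observations, compute $\tilde\theta_T$ for $T=\Theta_j^{2^{-i}}$, $1\le i,j\le n$. Let $T^*$ be the set of these estimates. Let $\theta_n^*$ be $\tilde\theta_{T^*}$, computed from the last $\lfloor n/3\rfloor$ observations.

**COROLLARY 4.2.** *Assume* (A1) *with $\eta<1/2$ and $k\le n^\gamma$, where $\gamma<1$, and assume* (A3)*,* (A4) *and* (H)*. For every $j$, every $\theta\in\Theta_j$ and $n\ge3$,*
$$E\|\theta_n^*-\theta\|_\kappa\le C(j,\gamma,\eta)\,(k/n)^{q_j/(\kappa q_j+r_j)}.$$
*Under* (A2) *in place of* (H)*, use $\hat\theta$ at both stages. The $L_1$-risk is then at most $C(j,\gamma,\eta)(k/n)^{q_j/(2q_j+r_j)}$.*

## 5. Concluding remarks

Under (A3), (A4) and (H), a sample with $\phi(k)\le\eta<1/2$ gives the same minimax rate in the super-models as $n/k$ independent observations. The constants in Proposition 4.2 a) do not deteriorate as $\eta$ approaches $1/2$. Only the sample size from which they apply does.

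A positive bound on one β-mixing coefficient, however small, cannot replace (A1). In the proof of Proposition 4.2 b), let the hidden state never change, let it equal $0$ with probability $\delta\le1/2$, and take $\pi_j=(p_j-\delta\pi)/(1-\delta)$. Then $\beta(1)\le2\delta$, while the maximal risk is at least $\delta|s_0-s_1|/2$.

We have not determined the smallest order that can replace $m^\epsilon$ in (2.1). For this reason no exact rate is claimed for finite-dimensional models.

## Appendix

Lemmas A.1–A.5 concern a sequence $U_1,\dots,U_n$ with $\phi(1)\le\eta<1/2$. Write $\mathcal F_t=\sigma(U_1,\dots,U_t)$. An *interval* is a set of consecutive indices. Two facts are used throughout.

(F1) Functions of disjoint intervals of the sequence, listed in their natural order, again form a sequence with $\phi(1)\le\eta$.

(F2) Almost surely, the conditional law of $(U_{t+1},\dots,U_n)$ given $\mathcal F_t$ differs from the unconditional law by at most $\eta$ on every Borel set.

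For (F2), apply Definition 2.1 to a countable generating algebra. Since (F2) holds for all Borel sets at once, the set may depend on $U_1,\dots,U_t$.

**LEMMA A.1.** *Fix $t$ and put $U=(U_1,\dots,U_t)$. Let $\Gamma_j$, $j>t$, be Borel sets such that*
$$\sum_{j>t}P\{(v,U_j)\in\Gamma_j\}\le1/4\quad\text{for every fixed }v.$$
*Let $\nu$ be the number of $j>t$ with $(U,U_j)\in\Gamma_j$. Then $E(\nu\mid\mathcal F_t)\le3$ and $E((\nu+1)^2\mid\mathcal F_t)\le28$.*

PROOF. The event that the $s$-th occurrence is at index $i$ belongs to $\mathcal F_i$. By (F2), the conditional probability given $\mathcal F_i$ of an occurrence after $i$ is at most $1/4+\eta\le3/4$. The same holds for $i=t$. By induction, $P(\nu\ge s\mid\mathcal F_t)\le(3/4)^s$. Now use $\sum_{s\ge1}(3/4)^s=3$ and $\sum_{s\ge0}(2s+1)(3/4)^s=28$. ∎

For stationary ϕ-mixing sequences, the growth of the variance up to a slowly varying factor is classical (Ibragimov and Linnik (1971)). We need a bound that is uniform and uses only $\phi(1)$. This is the one place where $\eta$ must be strictly below $1/2$.

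**LEMMA A.2.** *For every $\epsilon>0$ there is $\Lambda_0=\Lambda_0(\epsilon,\eta)\ge1$ such that, for all square integrable real functions $\xi_i$ of $U_i$,*
$$\operatorname{Var}\sum_{i=1}^n\xi_i\le\Lambda_0n^\epsilon\sum_{i=1}^n\operatorname{Var}\xi_i.$$

PROOF. *Step 1: a weak bound.* We use the known comparison of maximal correlation with Dobrushin's coefficient (Cohen et al. (1993)), and include its proof.

Let $\mathcal B=\sigma(U_{t+1},\dots,U_n)$ and $Q\xi=E(E(\xi\mid\mathcal F_t)\mid\mathcal B)$. This is a nonnegative self-adjoint operator on $L_2(\mathcal B)$. Write osc for essential oscillation. By (F2), $|E(\xi\mid\mathcal F_t)-E\xi|\le\eta\operatorname{osc}\xi$, so $\operatorname{osc}Q\xi\le2\eta\operatorname{osc}\xi$.

If $\xi$ is bounded and centered with $E\xi^2=1$, Jensen's inequality for its spectral measure gives
$$\langle Q\xi,\xi\rangle^j\le\langle Q^j\xi,\xi\rangle\le(2\eta)^j\operatorname{osc}\xi.$$
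Letting $j\to\infty$, we get $E\{E(\xi\mid\mathcal F_t)^2\}\le2\eta$. Thus bounded functions of the past and of the future have correlation at most $\rho=\sqrt{2\eta}<1$.

The variance of the sum of two such functions is therefore at most $1+\rho$ times the sum of their variances. By repeated halving, functions $W_1,\dots,W_{2^j}$ of disjoint intervals with $|W_i|\le1$ satisfy
$$\operatorname{Var}\Big(2^{-j}\sum_iW_i\Big)\le\Big(\frac{1+\rho}2\Big)^j.\tag{A.1}$$

*Step 2: few future variables are predictable.* Let $0<\delta<1$. We claim that there is $M=M(\delta,\eta)$ such that, for every $t$, any centered functions $W_1,\dots,W_M$ of disjoint intervals after $t$ with $|W_i|\le1$ satisfy
$$\sum_{i=1}^M|E(W_i\mid\mathcal F_t)|\le\delta M\quad\text{a.s.}\tag{A.2}$$

Take $M_1=\lceil6/\delta\rceil$ and $M_2=2^j$, where $j$ is so large that $4\delta^{-2}((1+\rho)/2)^j\le1/(4M_1)$. Put $M=M_1M_2$. Split the $W_i$, in their natural order, into $M_1$ groups of size $M_2$. Let $a_i$ be the sign of $E(W_i\mid\mathcal F_t)$.

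Call a group bad if the sum of $a_iW_i$ over the group exceeds $\delta M_2/2$. For fixed signs, (A.1) and Chebyshev's inequality bound the probability of this by $1/(4M_1)$. By Lemma A.1, the conditional expectation of the number of bad groups is at most $3$. Hence
$$E\Big(\sum_ia_iW_i\,\Big|\,\mathcal F_t\Big)\le\delta M/2+3M_2\le\delta M,$$
which is (A.2).

*Step 3: one level of a tree.* Choose an integer $l\ge2$ with $l^\epsilon\ge180$, and put $\delta=1/(16l^2)$. Center the $\xi_i$, and append zeros until their number is $l^J$, where $J=\lceil\log_ln\rceil$. Form the tree in which each interval is split into $l$ equal children.

For a node $I$, let $S_I=\sum_{i\in I}\xi_i$ and $v_I=ES_I^2$. Put
$$S_I'=S_I\,1\{|S_I|\le2\sqrt{lv_I}\},\qquad S_I''=S_I-S_I',\qquad W_I=\frac{S_I'-ES_I'}{4\sqrt{lv_I}},$$
with $W_I=0$ if $v_I=0$. Then $|W_I|\le1$ and $P(S_I''\ne0)\le1/(4l)$.

Call a node $c$ *bridged* if it has siblings $c_1$ before it and $c_2$ after it with $|EW_{c_1}W_{c_2}|>\delta$. Fix a node $I$. We split $S_I$ into three sums over the children $c$ of $I$.

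(i) Let $\nu_c$ be the number of children $c'$ after $c$ with $S_{c'}''\ne0$. The children with $S_c''\ne0$ have distinct values of $\nu_c$. The Cauchy–Schwarz inequality, $\sum s^{-2}<2$ and Lemma A.1 give
$$E\Big(\sum_cS_c''\Big)^2\le2\sum_cE\{(\nu_c+1)^2(S_c'')^2\}\le56\sum_cv_c.$$

(ii) If two unbridged children $c,c'$ have an unbridged child between them, then
$$|\operatorname{Cov}(S_c',S_{c'}')|\le16l\delta\sqrt{v_cv_{c'}}=\sqrt{v_cv_{c'}}/l.$$
In the variance of the sum of $S_c'$ over unbridged $c$, these pairs contribute at most $\sum v_c$. The diagonal and the consecutive pairs contribute at most $3\sum v_c$. That variance is thus at most $4\sum_{c\text{ unbridged}}v_c$.

(iii) The sum of $S_c'$ over bridged $c$ has variance at most $l\sum_{c\text{ bridged}}v_c$.

The variance of a sum of three terms is at most three times the sum of their variances. Therefore
$$v_I\le180\Big(\sum_{c\text{ unbridged}}v_c+l\sum_{c\text{ bridged}}v_c\Big).\tag{A.3}$$

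*Step 4: iteration.* Let $b(i)$ be the number of bridged nodes containing the index $i$. Each such node has siblings $c_1$ before $i$ and $c_2$ after $i$ with
$$\delta<|EW_{c_1}W_{c_2}|\le E|E(W_{c_2}\mid\mathcal F_i)|.$$
The intervals $c_2$ obtained at different levels are disjoint. By (A.2), $b(i)<M$. Iterating (A.3) gives
$$\operatorname{Var}\sum_i\xi_i\le180^J\sum_il^{b(i)}E\xi_i^2\le180\,l^Mn^\epsilon\sum_iE\xi_i^2.\qquad∎$$

**LEMMA A.3.** *Let $\xi_1,\dots,\xi_l$ be $\mathbb R^D$-valued functions of disjoint intervals. Suppose that $E\langle e,\xi_j\rangle^2\le\lambda$ for all $j$ and all unit vectors $e$, where $\lambda>0$. Then*
$$E\Big\|\sum_j\xi_j\Big\|^2\le112\sum_jE\|\xi_j\|^2+224\,l^4\lambda.$$

PROOF. List the vectors in their natural order. Call $j>i$ a *neighbor* of $i$ if $|\langle\xi_i,\xi_j\rangle|>2\sqrt{l\lambda}\,\|\xi_i\|$. Let $\nu_i$ be the number of neighbors of $i$. For a fixed value of $\xi_i$, each $j>i$ is a neighbor with probability at most $1/(4l)$. By Lemma A.1, $E((\nu_i+1)^2\mid\xi_i)\le28$.

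Color the indices greedily in the order $l,l-1,\dots,1$. Index $i$ receives the smallest positive integer $c(i)$ not given to any of its neighbors, so $c(i)\le\nu_i+1$. Let $T_c$ be the sum of the vectors of color $c$. No index has a neighbor of its own color, and hence
$$\|T_c\|^2\le\sum_{c(i)=c}\big(\|\xi_i\|^2+4l\sqrt{l\lambda}\,\|\xi_i\|\big)\le\sum_{c(i)=c}\big(2\|\xi_i\|^2+4l^3\lambda\big).$$
By the Cauchy–Schwarz inequality,
$$\Big\|\sum_j\xi_j\Big\|^2\le2\sum_cc^2\|T_c\|^2\le2\sum_i(\nu_i+1)^2\big(2\|\xi_i\|^2+4l^3\lambda\big).$$
Take expectations. ∎

Suppose now that the law of each $U_i$ is at most $B_0P$. Let $\|\cdot\|$ be the norm of $L_2(P)$, and define
$$S_I(\psi)=\sum_{i\in I}\big(\psi(U_i)-E\psi(U_i)\big),\qquad V(\psi)=\max\sum_I\operatorname{Var}S_I(\psi).$$
The maximum is over all partitions of $\{1,\dots,n\}$ into intervals. The function $\sqrt V$ is a seminorm.

Fix $0<\epsilon\le1$ and put $\omega=\Lambda_0n^\epsilon$. Lemma A.2 gives
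$$\operatorname{Var}S_I(\psi)\le B_0\omega|I|\,\|\psi\|^2,\qquad V(\psi)\le B_0\omega n\|\psi\|^2.\tag{A.4}$$
Until the end of the proof of Proposition 2.1, $C$ denotes constants depending only on $(\epsilon,B_0)$, and $\Lambda$ denotes constants depending only on $(\epsilon,\eta)$.

**LEMMA A.4.** *There is a subspace $\mathcal E\subset L_2(P)$ with $\dim\mathcal E\le\Lambda n^{7\epsilon}$ such that $V(\psi)\le Cn\|\psi\|^2$ for all $\psi\perp\mathcal E$.*

PROOF. *Step 1: one interval.* Put $l=\lceil n^\epsilon\rceil$ and $D=\lceil l^4\omega\rceil$. Let $e_1,\dots,e_D$ be orthonormal in $L_2(P)$, and put $\mathbf S_I=(S_I(e_1),\dots,S_I(e_D))$. By (A.4), the projection of $\mathbf S_I$ on any unit vector has second moment at most $B_0\omega|I|$. Define
$$t_j=\max\{E\|\mathbf S_I\|^2/|I|:\ 1\le|I|\le l^j\},$$
where the norm is Euclidean. Then $t_0\le B_0D$.

An interval $I$ with $|I|\le l^{j+1}$ splits into at most $l$ intervals of length at most $l^j$. Lemma A.3 with $\lambda=B_0\omega|I|$ gives
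$$t_{j+1}\le112\,t_j+224B_0D.$$
After $\lceil1/\epsilon\rceil$ steps all intervals are included. With $C_1=4B_0\cdot112^{\lceil1/\epsilon\rceil}$, it follows that
$$\sum_{j=1}^D\operatorname{Var}S_I(e_j)\le C_1|I|D\quad\text{for every interval }I.\tag{A.5}$$

The quadratic form $\psi\mapsto\operatorname{Var}S_I(\psi)$ defines a bounded nonnegative operator on $L_2(P)$. Let $\Pi_I$ be its spectral projection for $(C_1|I|,\infty)$. If the range of $\Pi_I$ contained $D$ orthonormal vectors, they would violate (A.5). So $\Pi_I$ has rank less than $D$. Together with (A.4), this gives
$$\operatorname{Var}S_I(\psi)\le C_1|I|\big(\|\psi\|^2+\omega\|\Pi_I\psi\|^2\big).\tag{A.6}$$

*Step 2: all intervals.* Let $J$ range over the dyadic intervals contained in $\{1,\dots,n\}$. They have $\ell=1+\lfloor\log_2n\rfloor$ different lengths. The operator $\sum_J|J|\Pi_J$ has trace at most $n\ell D$. Let $\mathcal E$ be spanned by its eigenvectors with eigenvalue greater than $n/(\ell\omega)$. Then
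$$\dim\mathcal E\le\ell^2\omega D\le\Lambda n^{7\epsilon}.$$
For $\psi\perp\mathcal E$ with $\|\psi\|=1$,
$$\ell\omega\sum_J|J|\,\|\Pi_J\psi\|^2\le n.\tag{A.7}$$

Every interval $I$ is a disjoint union of dyadic intervals, with at most two of each length. The square roots of their lengths add up to at most $7\sqrt{|I|}$. The triangle inequality, (A.6) and the Cauchy–Schwarz inequality yield
$$\operatorname{Var}S_I(\psi)\le C_1\Big(98|I|+4\ell\omega\sum_{J\subset I}|J|\,\|\Pi_J\psi\|^2\Big).$$
Summing over a partition and using (A.7), we obtain $V(\psi)\le102\,C_1n$. ∎

The next proof adapts the stopping arguments of Ottaviani and Hoffmann-Jørgensen, which were used under ϕ-mixing by Peligrad (1985). We allow an initial element $U_0$, with $\phi(1)\le\eta$ for the extended sequence, and include it in all the $\mathcal F_t$.

**LEMMA A.5.** *If $|\psi(U_i)-E\psi(U_i)|\le b$ for all $i\ge1$, then for $x\ge1$,*
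$$P\big\{|S_{\{1,\dots,n\}}(\psi)|>135\big(\sqrt{V(\psi)x}+bx\big)\,\big|\,\mathcal F_0\big\}\le e^{-x}.$$

PROOF. Omit $\psi$ from the notation. We may assume $V>0$. Put $s=\sqrt{V/x}+b$.

Form consecutive deterministic blocks from the left. Close a block as soon as it contains an interval whose sum has variance greater than $V/x$, and close the last block at $n$. By the definition of $V$, there are fewer than $x+1$ blocks. Within a block, the sum over any interval has standard deviation at most $s$, since removing the last index of the block changes that sum by at most $b$.

Let $0\le t<n$, and let $t'$ be the first block end after $t$. Suppose that $j\le t'$ is the first index with $|S_{(t,j]}|>8s$. By Chebyshev's inequality and (F2), the conditional probability given $\mathcal F_j$ that $|S_{(j,t']}|\le4s$ is at least $7/16$. In that case $|S_{(t,t']}|>4s$, an event of probability at most $1/16$. Hence
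$$P\Big\{\max_{t<j\le t'}|S_{(t,j]}|>8s\Big\}\le1/7.$$
By (F2), the conditional probability of this event given $\mathcal F_t$ is less than $3/4$.

Now move from $0$ to $n$ in steps. From the current position $t$, stop at the first $j>t$ such that $|S_{(t,j]}|>8s$ or $j$ is a block end. Each step changes the partial sum by at most $9s$.

Let $\chi_i=1$ if step $i$ finishes at a block end, or if $n$ was reached earlier. Otherwise let $\chi_i=0$. Given the history up to the start of step $i$, we have $\chi_i=1$ with probability at least $1/4$. So $e^{-\chi_i}$ has conditional expectation at most $1-(1-e^{-1})/4\le e^{-1/7}$.

If more than $y$ steps are needed, then $\sum_{i\le y}\chi_i<x$. By Markov's inequality, this has conditional probability at most $e^{x-y/7}$ given $\mathcal F_0$. Take $y=\lceil14x\rceil\le15x$. Outside an event of conditional probability $e^{-x}$, the total sum is at most $135\,sx$ in absolute value. ∎

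**PROOF OF PROPOSITION 2.1.** First let $k=1$. Take $U_i=Z_i$, and let $U_0$ generate $\mathcal A$; it is trivial if there are no earlier observations. Write $S=S_{\{1,\dots,n\}}$.

Fix $x\ge1$, and put $H=\log N+\Lambda xn^{9\epsilon}$, with $\Lambda\ge1$ chosen below. Normalize the functions by
$$\bar\psi=\psi/(P\psi^2+H/n)^{1/2}.$$
Then $\|\bar\psi\|\le1$ and $|\bar\psi|\le\sqrt{n/H}$.

Let $\Pi$ be the orthogonal projection on the space $\mathcal E$ of Lemma A.4. Choose a maximal set $\Psi_0$ of normalized functions whose projections are more than $\omega^{-1/2}$ apart. By comparison of volumes,
$$\log|\Psi_0|\le\dim\mathcal E\cdot\log(3\sqrt\omega).$$
We can therefore choose $\Lambda=\Lambda(\epsilon,\eta)$ so that $\omega(x+\log|\Psi_0|)\le H$.

For each $\bar\psi$, select $\psi_0\in\Psi_0$ with $\|\Pi(\bar\psi-\psi_0)\|\le\omega^{-1/2}$. Apply (A.4) to $\Pi(\bar\psi-\psi_0)$, and Lemma A.4 to the orthogonal remainder. This gives
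$$V(\bar\psi-\psi_0)\le Cn,\qquad V(\psi_0)\le B_0\omega n.$$
Both $\bar\psi-\psi_0$ and $\psi_0$ are bounded by $2\sqrt{n/H}$.

Use Lemma A.5 with $x+\log N$ for the differences $\bar\psi-\psi_0$, and with $x+\log|\Psi_0|$ for the elements of $\Psi_0$. With conditional probability at least $1-2e^{-x}$ given $\mathcal A$, all the normalized functions satisfy $|S(\bar\psi)|\le C\sqrt{nH}$. Consequently,
$$|S(\psi)|\le C\big(\sqrt{nH\,P\psi^2}+H\big)\quad\text{for all }\psi\in\Psi.\tag{A.8}$$
Since $\epsilon$ is arbitrary, we may rename $9\epsilon$ as $\epsilon$.

For general $k$, split the indices into their $k$ residue classes modulo $k$. Each class has at most $2m$ elements. Preceded by $U_0$, it forms a sequence with $\phi(1)\le\eta$. Let $S^{(j)}$ be the centered sum over class $j$, and put $H(x)=\log N+\Lambda xm^\epsilon$. Let $\zeta_j$ be the least $x\ge1$ such that
$$|S^{(j)}(\psi)|\le C\big(\sqrt{mH(x)P\psi^2}+H(x)\big)\quad\text{for all }\psi\in\Psi.$$
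By (A.8), after enlarging the constants, $P(\zeta_j>x\mid\mathcal A)\le2e^{-x}$ for $x\ge1$. Hence
$$E(e^{\zeta_j/2}\mid\mathcal A)\le e^{1/2}+2e^{-1/2}<3.$$

Put $\zeta=k^{-1}\sum_j\zeta_j$. Convexity gives $E(e^{\zeta/2}\mid\mathcal A)\le3$. The bound on $|S^{(j)}(\psi)|$ is concave in $x$, so summing over $j$ and dividing by $n=km$ gives (2.1). ∎

**PROOF OF PROPOSITION 4.1.** Let $\bar g=n^{-1}\sum g_i$, and let $P_\tau$ have density $\bar gf_\tau$. Then $P=P_\theta$ is the average of the laws of the $Z_i$, and each of these laws is at most $(B/A)P$. Distances between the $P_\tau$ are equivalent to $d_1$ and $h$, with constants depending on $A$ and $B$. We may assume $N\ge2$.

a) The summands in Definition 3.1 form a class of at most $N^3$ functions bounded by $1$. The function indexed by $(j,l,\tau)$ has $P$-mean $P_\theta(A_{jl})-P_\tau(A_{jl})$. Let $\Delta$ be the largest absolute difference between an empirical mean and the corresponding $P$-mean. By Proposition 2.1 and $\Delta\le2$, we have $\Delta\le C\sqrt u$, with $u$ as in (2.1).

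Write TV for total variation distance. Between two candidates it is attained on one of the sets $A_{jl}$. So, for any $\tau\in T$,
$$\begin{aligned}\mathrm{TV}(P_{\hat\theta_T},P_\tau)&\le D_n(\hat\theta_T)+D_n(\tau)+2\Delta\\&\le2D_n(\tau)+2\Delta\le2\,\mathrm{TV}(P_\theta,P_\tau)+4\Delta.\end{aligned}$$
The triangle inequality proves a).

b) All integrals in this part are with respect to $\bar g(x)\,dx\,\mu(dy)$. For $\sigma,\tau\in T$, put $w=w_{\sigma\tau}$ and
$$H_\tau=\int\big(\sqrt{f_\theta}-\sqrt{f_\tau}\big)^2,\qquad\Gamma=\int\frac{(f_\sigma-f_\tau)^2}{f_\sigma+f_\tau}.$$
The quantity $\Gamma$ lies between $\int(\sqrt{f_\sigma}-\sqrt{f_\tau})^2$ and twice that integral. Thus
$$H_\sigma/2-H_\tau\le\Gamma\le4(H_\sigma+H_\tau).$$
Moreover, $\int wf_\tau=-\Gamma/2$ and $\int w^2f_\tau\le\Gamma$.

With $e=\sqrt{f_\theta}-\sqrt{f_\tau}$, we have $f_\theta-f_\tau=e^2+2e\sqrt{f_\tau}$ and $f_\theta\le2f_\tau+2e^2$. Therefore
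$$Pw\le-\Gamma/2+H_\tau+2\sqrt{H_\tau\Gamma}\le5H_\tau-\Gamma/4\le6H_\tau-H_\sigma/8,$$
$$Pw^2\le2\Gamma+2H_\tau\le10(H_\sigma+H_\tau).$$

Apply Proposition 2.1 to the at most $N^2$ functions $w_{\sigma\tau}$. The right side of (2.1) is at most $(H_\sigma+H_\tau)/16+Cu$. Hence, for all $\sigma,\tau\in T$,
$$\frac1n\sum_iw_{\sigma\tau}(Z_i)\le7H_\tau-H_\sigma/16+Cu.$$
In particular, $R_n(\tau)\le7H_\tau+Cu$. Since $w_{\tau\sigma}=-w_{\sigma\tau}$, the same inequality gives
$$R_n(\tilde\theta_T)\ge H_{\tilde\theta_T}/16-7H_\tau-Cu.$$
As $R_n(\tilde\theta_T)\le R_n(\tau)$, we conclude that $H_{\tilde\theta_T}\le224H_\tau+Cu$. ∎

**PROOF OF COROLLARY 4.1.** In part a), read $\kappa=2$ in the exponents below. Put $\epsilon=r/\{3(\kappa q+r)\}$. Then $a^\kappa=m^{3\epsilon-1}$, and (3.1) gives $\log N\le Cm^{3\epsilon}$. For $m\ge m_0(\eta)$ we have $\Lambda\le m^\epsilon$, so
$$\frac{\log N}m+\frac{\Lambda\zeta}{m^{1-\epsilon}}\le Ca^\kappa(1+\zeta m^{-\epsilon}).$$

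Under (A2), $d_1(\sigma,\tau)$ is of the order of $\|\sigma-\tau\|_1$. Under (H), $h^2(\sigma,\tau)$ is of the order of $\|\sigma-\tau\|_\kappa^\kappa$. Proposition 4.1 thus bounds the error, in either part, by $Ca(1+\zeta m^{-\epsilon})^{1/\kappa}$.

Finally, $E\zeta\le2\log3$ and $P(\zeta>m^\epsilon)\le3\exp(-m^\epsilon/2)$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

**PROOF OF PROPOSITION 4.2.** The upper bound is Corollary 4.1 b). It suffices to prove the lower bounds for $v=1$. We use the uniform design, which is allowed because (A4) forces $A\le1\le B$.

a) Take $\lceil n/k\rceil\le2m$ independent pairs, repeat each $k$ times in succession, and keep the first $n$ terms. Then $\phi(k)=0$. Repetition is a standard device for such bounds; see, for example, Brock and Nagler (2026). We apply Assouad's (1983) argument to the independent pairs.

Let $t_0$ be the midpoint of $G$. Let $w\ne0$ be infinitely differentiable and supported in $(0,1)^r$, with $0\le w\le1$. Put $j=\lceil m^{1/(\kappa q+r)}\rceil$, and define
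$$\theta_\varepsilon(x)=t_0+c_0j^{-q}\sum_{\iota\in\{0,\dots,j-1\}^r}\varepsilon_\iota\,w\big(j(x_1,\dots,x_r)-\iota\big),\qquad\varepsilon_\iota\in\{0,1\}.$$
For a small constant $c_0>0$, each $\theta_\varepsilon$ is a single component with values in $G$. It therefore belongs to both super-models.

Suppose that $\varepsilon$ and $\varepsilon'$ differ in one coordinate. By (H), the squared Hellinger distance between the two laws of the sample is at most
$$2m\,c_2c_0^\kappa j^{-\kappa q-r}\le1/4,$$
if $c_0$ is small enough. Their total variation distance is then at most $1/2$.

On the cell corresponding to that coordinate, the $L_1$-distance between $\theta_\varepsilon$ and $\theta_{\varepsilon'}$ is $c_0j^{-q-r}\int w$. For any estimate, the two risks on this cell add up to at least half of that distance. Averaging over $\varepsilon$ and summing over the $j^r$ cells bounds the maximal risk below by
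$$\tfrac14c_0j^{-q}\int w\ge c\,m^{-q/(\kappa q+r)}.$$

b) By (H) or (A2), there are $s_0\ne s_1$ in $G$ such that the densities $p_j(x,y)=f(y\mid x,s_j)$, $j=0,1$, are at total variation distance at most $1/2$. The constant functions $s_0$ and $s_1$ belong to $\Theta$. Put
$$\pi=\frac{\min(p_0,p_1)}{\iint\min(p_0,p_1)\,d\mu\,dx},\qquad\pi_j=2p_j-\pi.$$
Since $\pi\le2p_j$, all three functions are probability densities.

Let $(\xi_i)$ be a stationary Markov chain on $\{0,1\}$ that changes state with probability $1/(2n)$ at each step. Under hypothesis $j$, given the chain, draw the $Z_i$ independently: from $\pi$ when $\xi_i=0$, and from $\pi_j$ when $\xi_i=1$. The sequence is stationary with marginal density $p_j$. So (A3) and (A4) hold with $\theta\equiv s_j$.

Given the observations up to time $t$, the law of $(Z_{t+i},Z_{t+i+1},\dots)$ is a mixture of its two conditional laws given $\xi_{t+i}$. The mixing weights differ from $1/2$ by at most $\frac12(1-1/n)^i$. The unconditional law is the mixture with equal weights. Hence
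$$\phi(i)\le\tfrac12(1-1/n)^i,$$
and (A1) holds for every $k$ and every $\eta\ge1/2$.

The event $\xi_1=\dots=\xi_n=0$ has probability $\frac12(1-1/(2n))^{n-1}\ge1/4$. On this event the sample has law $\pi^{\otimes n}$ under both hypotheses. For every estimate $\theta_n$, therefore,
$$E_0\|\theta_n-s_0\|_1+E_1\|\theta_n-s_1\|_1\ge|s_0-s_1|/4.\qquad∎$$

**PROOF OF COROLLARY 4.2.** Since $G$ is bounded, it is enough to consider large $n$. Then $j\le n$ and $k\le\lfloor n/3\rfloor$. Put $a=m^{-q_j/(\kappa q_j+r_j)}$. One of the radii $2^{-i}$, $i\le n$, lies in $[a/2,a]$. Applying Proposition 4.1 b) and (3.1) to the first part of the sample gives
$$E\min_{\tau\in T^*}h^2(\tau,\theta)\le Ca^\kappa.$$

The set $T^*$ has at most $n^2$ elements and takes finitely many values. It is determined by observations at least $k$ steps before the last part of the sample. The proof of Proposition 4.1 uses randomness only through (2.1). By the last statement of Proposition 2.1, it can therefore be applied conditionally on the first part, to each value of $T^*$. This gives
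$$Eh^2(\theta_n^*,\theta)\le C\Big(a^\kappa+\frac{\log n+m^\epsilon}{m}\Big).$$

Choose $\epsilon<r_j/(\kappa q_j+r_j)$. Since $\log n\le(1-\gamma)^{-1}\log m$, the right side is at most $Ca^\kappa$. Condition (H) and Jensen's inequality complete the proof. Under (A2), use Proposition 4.1 a) at both stages, with $a=m^{-q_j/(2q_j+r_j)}$. ∎
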